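# Regularly Convex Tails under Aggregation: A Central Limit Theorem for the Shape of Sums of Independent Finite-variance Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case tail analysis replaces a parametric model by the premise that the density is convex beyond a threshold. The premise is usually defended by inspecting textbook distributions. Many risks, however, are sums, and convexity can be lost under convolution. We call a tail regularly convex if the second derivative of the density is non-negative and, up to a constant factor, non-increasing. Consider independent risks with such tails, finite variances and $L^1$-Hölder densities, these conditions holding uniformly. We prove that every positively weighted sum has a convex density from $K$ standard deviations above its mean out to infinity, where $K$ depends on neither the number of risks nor the weights. As the largest weight becomes negligible, the best $K$ tends to one. Light, heavy and irregular tails are all covered, and there is an analogue for monotonicity of every order. When the conditions of a given order hold in both tails, the density derivatives of a well-diversified sum, up to that order, change sign on the whole line exactly as often as those of the normal density. In particular, the conjecture that high convolution powers are unimodal, which is false in general, holds for every $L^1$-Hölder density with finite variance and two convex tails.

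## 1. Introduction

Pricing reinsurance, setting capital reserves and assessing reliability all require probabilities of events that have rarely or never been observed. Lam and Mottet (2017) proposed to bound such probabilities by optimizing over all densities that are convex beyond a threshold. Their reason for trusting this premise is that the familiar parametric families satisfy it.

The quantity at risk, however, is often a total of many contributions and belongs to none of these families. Its convexity cannot be checked from data, since the premise matters exactly where data are absent. Two examples show the difficulty.

**Example 1.** An insurer holds $n$ independent policies. The loss on each is the sum insured times a variable that is lognormal with probability $0.95$, and otherwise Pareto on $[1,\infty)$ with index $3$. The total loss is nearly normal in the center and follows a power law far out. Is its density convex throughout the transition between these regimes? Where should the threshold be placed, and how does the answer depend on the portfolio?

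**Example 2.** Let $\ell_k=2^{k^2}$, let $p_k$ be probabilities proportional to $\ell_k^{-3}$, and put
$$f(x)=\sum_{k\ge1}2p_k\ell_k^{-2}(\ell_k-x)_+,\qquad x>0 .$$
This density is convex on $(0,\infty)$ and has finite variance. Like the worst-case densities of Lam and Mottet, it is piecewise linear. Yet for every $n\ge2$, its $n$-fold convolution is convex on no half-line $[a,\infty)$.

This paper shows that a mild strengthening of convexity excludes the second example and answers the questions in the first. We return to both in Section 6.

## 2. Approach and Main Contributions

We require that, beyond some point, the curvature of the density never grows back by more than a fixed factor. The curvature may still drop abruptly, and the tail may alternate between light and heavy stretches. We assume no regular variation, exponential moment or max-domain of attraction.

For independent risks that satisfy this condition uniformly, together with finite variance and a weak continuity condition (Assumption 1), we obtain the following.

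1. **A threshold that is uniform over portfolios.** Every positively weighted sum again has a regularly convex tail. It begins at most $K$ standard deviations above the mean, with one $K$ for all portfolio sizes and weights (Theorem 1).

2. **The sharp threshold under diversification.** As the largest weight becomes negligible, the point beyond which the whole tail is convex converges to the mean plus one standard deviation (Theorem 2).

3. **A central limit theorem for shape.** If both tails satisfy the condition, a well-diversified sum has one mode and two inflection points on the entire line (Theorem 3). The normal approximation can be wrong by an unbounded factor in the tails, but it predicts the shape correctly everywhere.

Each result holds for monotonicity of every order. At order one, ordinary tail convexity suffices. Thus the premise of Lam and Mottet also repairs a classical conjecture on the unimodality of high convolutions.

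The proof separates each risk into a bounded part and a rare jump. Exponential tilting controls the bounded parts. An exact identity shows that a jump of probability $q$ worsens the shape constant only by a factor $1+O(q)$. The main obstacle is that in the far tail almost every summand may jump, leaving nothing to smooth the sum. We overcome this by a dichotomy that selects a suitable block of summands.

Section 3 reviews related work. Section 4 states and develops the results. Section 5 gives consequences for tail bounds, Section 6 revisits the examples, and Section 7 concludes. Auxiliary proofs are in the Appendix.

## 3. Related Work

### 3.1. Shape Constraints and the Shape of Convolutions

Popescu (2005) and Van Parys et al. (2019) study optimization over shape-constrained distributions. Lam and Mottet (2017), Mottet and Lam (2017) and Bai et al. (2023) develop it for tails. These works take the shape as an assumption.

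The conjecture that sufficiently high convolution powers are unimodal is associated with Rényi in the lattice case and Medgyessy in the continuous case. Brockett and Kemperman (1982) gave counterexamples to both. Odlyzko and Richmond (1985) proved a positive result for finitely supported lattice laws under a condition at the ends of the support. Global shape results are also known for laws with global structure, including log-concave laws (Ibragimov 1956), self-decomposable laws (Yamazato 1978) and stable laws (Kwaśnicki 2020). We know of no earlier result that derives the global shape of long sums from a shape condition on the tails alone.

### 3.2. Literature Related to the Method

Local limit theorems (Petrov 1975) determine the shape within a bounded number of standard deviations. Saddlepoint approximations extend to the whole tail for sufficiently regular light tails (Balkema et al. 1993, Jensen 1995). For heavy tails, Nagaev (1969), Rozovskii (1993) and Denisov et al. (2008) describe the passage to a single big jump under regularity or subexponentiality conditions. Our hypotheses supply no such asymptotic formula, so we propagate inequalities instead.

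Several tools are borrowed. The integral representation of multiply monotone functions is due to Williamson (1956). Truncation followed by tilting is standard in large deviations. The positive-definiteness argument for Proposition 2 is familiar from the theory of concentration functions (Esseen 1968). The separation of geometrically decaying weights adapts the critical index of Servedio (2007).

## 4. Formulation and Results

### 4.1. Formulation

Fix an integer $D\ge1$ and put $m=D+1$. Convexity corresponds to $D=2$. For a finite measure $\mu$, let $\mu_0(x)=\mu((x,\infty))$. For $B\ge1$, write $\mu\in\mathcal T(b,B)$ if there is a function $\mu_m\ge0$ such that
$$\mu_0(x)=\int_x^\infty\frac{(y-x)^{m-1}}{(m-1)!}\,\mu_m(y)\,dy\quad(x>b),\qquad \mu_m(z)\le B\mu_m(y)\quad(b<y\le z).\tag{1}$$
Then $\mu_k=(-1)^k\mu_0^{(k)}\ge0$ on $(b,\infty)$ for all $k\le m$. In particular the density $\mu_1$ is **$D$-monotone** there, meaning that its derivatives alternate in sign up to order $D$. We use the same notation for a random variable and its law.

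Since $\mu_0$ vanishes at infinity, the first part of (1) says only that $(-1)^m\mu_0^{(m)}=\mu_m\ge0$ in the sense of distributions. The whole of (1) is equivalent to
$$0\le\int\mu_0(x+t)g^{(m)}(x)\,dx\le B\int\mu_0(x)g^{(m)}(x)\,dx$$
for all $t\ge0$ and all test functions $g\ge0$ supported in $(b,\infty)$. Indeed, these inequalities make $(-1)^m\mu_0^{(m)}$ an absolutely continuous measure, whose upper right derivative serves as $\mu_m$.

Hence $\mathcal T(b,B)$ is closed under mixtures, left shifts and weak limits. Multiplying a variable by $w>0$ replaces $b$ by $wb$. We also use a gluing rule: if the inequality in (1) holds with constants $B$ and $B'$ on two overlapping intervals, it holds with $BB'$ on their union.

Risks are standardized to mean zero and variance one, and their scales are absorbed in the weights.

**Assumption 1 (order $D$).** There are $A\ge1$ and a positive non-increasing function $G$ with $\int_0^\infty yG(y)\,dy<\infty$ such that every risk $X$ has a density $f$ and satisfies:

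- (a) $P(|X|>y)\le G(y)$ for $y>0$.
- (b) $\int|f(x+t)-f(x)|\,dx\le At^{1/A}$ for $0<t\le1$.
- (c) For some $a\in[0,A]$, we have $P(X>a)\ge1/A$, $X\in\mathcal T(a,A)$, and $h:=(-1)^Df^{(D)}\le A$ on $(a,\infty)$.

For finitely many laws, (a) is just finite variance. Condition (b), which we call $L^1$-Hölder continuity, holds for every density of bounded variation and allows power singularities. For a single law, (c) holds with a suitable $A$ whenever the density is $(D+1)$-monotone on a right half-line of positive probability. Thus the normal, lognormal, gamma and Weibull laws, the finite-variance Pareto and Student laws, and finite mixtures of these satisfy Assumption 1 for every $D$.

For independent risks $X_i$ and weights $w_i>0$, write
$$S=\sum_{i=1}^nw_iX_i,\qquad\sigma^2=\sum_{i=1}^nw_i^2,\qquad\omega=\frac{\max_iw_i}{\sigma}.$$

### 4.2. The Shape of the Aggregate

**Theorem 1.** *Under Assumption 1 there are constants $K$ and $B$, depending only on $D$, $A$ and $G$, such that $S\in\mathcal T(K\sigma,B)$ for every $n$ and all positive weights. In particular, the density of $S$ is $D$-monotone on $(K\sigma,\infty)$.*

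By weak closure, the theorem extends to infinite sums with square-summable weights.

Let $\phi$ be the standard normal density. Define the Hermite polynomials by $(-1)^k\phi^{(k)}=He_k\,\phi$, and let $z_D$ be the largest zero of $He_D$. Thus $z_1=0$, $z_2=1$ and $z_3=\sqrt3$.

**Theorem 2.** *Under Assumption 1, let $a^*$ be the infimum of all $a$ such that the density of $S$ is $D$-monotone on $(a,\infty)$. Then $a^*/\sigma\to z_D$ as $\omega\to0$, uniformly over the risks and weights.*

**Theorem 3.** *Suppose that both the $X_i$ and the $-X_i$ satisfy Assumption 1. There is $\omega_0>0$, depending only on $D$, $A$ and $G$, with the following property. If $\omega\le\omega_0$, then for each $k=1,\dots,D$ the $k$-th derivative of the density of $S$ changes sign exactly $k$ times on $\mathbb R$.*

For $D=1$ and equal weights this gives the following.

**Corollary 1.** *Let $f$ be an $L^1$-Hölder density with finite variance. Suppose it is convex on a right half-line and on a left half-line, each of positive probability. Then $f^{*n}$ is unimodal for all large $n$.*

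Section 6.2 shows that the inequality in (1) cannot be dropped from Assumption 1. It also shows that "convex" cannot be replaced by "monotone" in Corollary 1.

### 4.3. Main Mathematical Developments

Throughout, $C$ denotes a constant that depends only on $D$, $A$ and $G$ and may change from line to line. By Chebyshev's inequality we may assume $G(y)\le y^{-2}$.

#### 4.3.1. Rare Jumps

**Lemma 1.** *Suppose the integral representation in (1) holds.*

*(a) If $x\ge b$ and $\mu_m\le M$ on $(x,\infty)$, then $\mu_k(x)\le C\mu_0(x)^{1-k/m}M^{k/m}$ for $1\le k<m$.*

*(b) If $\mu\in\mathcal T(b,B)$, $x>b$, and $\mu_0(x+d)\le v/d^2$ for all $d>0$, then $\mu_m(x)\ge(CB)^{-1}\mu_0(x)^{1+m/2}v^{-m/2}$.*

*Proof.* See Appendix A.1. ∎

A **$(q,A')$-jump** is a probability law $(1-q')\delta_0+W$, where $W$ is a measure on $(0,\infty)$ of mass $q'\le q$, $W\in\mathcal T(0,A')$, and $W_m$ is bounded. The following estimate does not depend on the scale of the jump.

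**Proposition 1.** *There are $C_1,q_0>0$ with the following property. Let $4A'\le B\le10^5A^2$, and let $\mu\in\mathcal T(b,B)$ be a probability law. Suppose $b'\ge b$ and $\mu((b',\infty))\le\frac12\mu([b,\infty))$. If $J$ is a $(q,A')$-jump with $q\le q_0$, then*
$$\mu*J\in\mathcal T\big(b',(1+C_1q)B\big).$$

*Proof.* See Appendix A.1. ∎

Fix $\delta\in(0,\min(q_0,1/2)]$ with $e^{C_1\delta}\le2$.

**Lemma 2.** *A convolution of finitely many $(q_i,2A)$-jumps with $\sum q_i\le\delta$ is a $(\delta,16A)$-jump.*

*Proof.* Start from $\delta_0\in\mathcal T(0,8A)$ and apply Proposition 1 repeatedly with $b=b'=0$. The mass on $(0,\infty)$ never exceeds $\delta\le1/2$, and the constant at most doubles. The top derivative stays bounded by formula (6) in the Appendix. ∎

We next extract a jump from each risk. Let $X$ have law $F$. For a small **level** $\varepsilon>0$, put
$$c=c(\varepsilon)=\sup\{y>a:h(y)\ge\varepsilon\}.$$
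Let $V$ be the measure on $(a,\infty)$ given by the integral in (1), with $V_m=\varepsilon/(2A)$ on $(a,c]$ and $V_m=h$ on $(c,\infty)$. Let $q$ be its mass. For $2q\le\theta\le1$, define
$$F^\circ=\frac{F-V}{1-q},\qquad F^\theta=\Big(1-\frac q\theta\Big)F^\circ+\frac V\theta,\qquad\text{so that}\quad F=(1-\theta)F^\circ+\theta F^\theta .\tag{2}$$
Note that $F^1=F$. We call $F^\circ$ the truncated law.

**Lemma 3.** *There are $\varepsilon_0,d_0>0$ such that the following hold for all risks and all $\varepsilon\le\varepsilon_0$.*

*(a) $F-V$ is a non-negative measure on $(-\infty,c]$ that equals $F$ on $(-\infty,a]$. On $(a,\infty)$ it has mass at least $1/(2A)$ and a non-increasing density. Its mass on $(c-t,c]$ is at most $Ct^m$ for all $t>0$, and at least $\varepsilon t^m/C$ for $t\le d_0$.*

*(b) For $r\ge2A$, $q\le\varepsilon r^m+CG(r/2)$. Consequently $q\le C\varepsilon^{2/(m+2)}$.*

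*(c) For $r\ge2A$, $\sup_{y\ge r}h(y)\le C_2r^{-m}P(X>r/2)$, where $C_2=2^mm!A$.*

*(d) $F^\theta$ is a mixture of laws $\delta_z*J$, where $z\le c$ and $J$ is a $(4Aq/\theta,2A)$-jump.*

*Proof.* See Appendix A.2. ∎

Put $\varepsilon(r)=2C_2r^{-m}G(r/2)$. For large $r$, parts (b) and (c) give
$$c(\varepsilon)\le r\ \text{ if }\varepsilon\ge\varepsilon(r),\qquad q\le CG(r/2)\ \text{ if }\varepsilon=\varepsilon(r).\tag{3}$$

#### 4.3.2. Truncated Sums and Propagation

For sums with modified laws, $\sigma^2$ still denotes the sum of the squared weights.

**Lemma 4.** *(a) There is $\kappa>0$ such that, for all $u\ge0$, the law proportional to $e^{ux}F^\circ(dx)$ has a characteristic function satisfying*
$$|\varphi(t)|\le\big(1+t^2/(1+u)^2\big)^{-\kappa}.$$
*The bound with $u=0$ also holds for $F^\theta$ when $\theta\ge\max(2q,\varepsilon)$, and hence for $F$.*

*(b) Consider a sequence of weighted sums of independent variables with laws $F_i$, $F_i^\circ$ or $F_i^\theta$ as in (a). Suppose $\omega\to0$, and that the total of $q_i/\theta$ over the modified summands tends to zero. Then the distribution function of the sum divided by $\sigma$, and each of its derivatives, converge uniformly to those of the standard normal law.*

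*Proof.* See Appendix A.2. ∎

Put $L=(2m+3)(m+2)$ and $\varepsilon_N=N^{-(m+2)L}$. Since $y^2G(y)\to0$, we can fix numbers $r_N\ge N^{1/4}$ with
$$r_N=o(\sqrt N),\qquad NG(r_N/2)\to0 .$$

**Proposition 2.** *There is $K_0$ such that the following holds for all large $N$. Take between $N/4$ and $N$ independent risks, truncated at a level $\varepsilon\in[\varepsilon_N,\varepsilon_0]$ for which all $c_i\le r_N$. Their sum with any weights in $[1,2]$ belongs to $\mathcal T(K_0\sigma,1)$.*

*Proof.* We establish a local limit theorem that is uniform over all large tilts. See Appendix A.3. ∎

Fix $K_1$ larger than $1$, $K_0$ and all zeros of $He_D$ and $He_{D+1}$. Say that $U$ is **near normal at scale $\sigma$** if

- $P(U>(K_1+1)\sigma)\le\frac12P(U\ge K_1\sigma)$, and
- its density $f_U$ is $C^m$, and $(-1)^Df_U^{(D)}$ is positive and decreasing on $[K_1\sigma,(K_1+3)\sigma]$.

The sums in Lemma 4(b) are eventually near normal.

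**Lemma 5.** *Let $U\in\mathcal T(K_1\sigma,B)$ be near normal at scale $\sigma$, with $8A\le B\le10^5A^2$. Let $Y$ be independent of $U$, with law a mixture of laws $\delta_z*J$, where $z\le\sigma$ and $J$ is a $(q,2A)$-jump, $q\le\delta$. If $U+Y$ is near normal at a scale $\sigma'\ge\sigma$, then $U+Y\in\mathcal T(K_1\sigma',(1+C_1q)B)$.*

*Proof.* Apply Proposition 1 with $b=K_1\sigma$ and $b'=(K_1+1)\sigma$, then shift and mix. This gives $U+Y\in\mathcal T((K_1+2)\sigma,(1+C_1q)B)$. On the overlapping interval $[K_1\sigma',(K_1+3)\sigma']$, the inequality in (1) holds with constant one. Glue the two intervals. ∎

#### 4.3.3. A Starting Block and the Proofs of the Theorems

Lemma 5 is an induction step. To use it we need one long sum of untruncated risks whose entire tail is already under control.

**Proposition 3.** *Let $N$ be large. Take $N$ independent risks with weights in $[1,2]$, and suppose that either*

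- *(H) $P(X_i>3N^2)\ge e^{-\sqrt N}$ for some $i$, or*
- *(L) $c_i(\varepsilon_N)\le r_N$ for every $i$.*

*Then $S\in\mathcal T(K_1\sigma,B_1)$, where $B_1=6144A^2$.*

*Proof.* **Step 1: all but a small part of the law has the required shape.** In case (H), take $\varepsilon=\max(\varepsilon(r_N),\varepsilon_N)$ and $\theta=1/2$. In case (L), take $\varepsilon=\varepsilon_N$ and $\theta=N^{-L}$. By Lemma 3(b) and (3), in both cases
$$c_i\le r_N,\qquad\theta\ge\max(2q_i,\varepsilon),\qquad\sum_iq_i/\theta\to0 .$$

Use (2) to give each risk, independently, the law $F_i^\circ$ or $F_i^\theta$. Write the law of $S$ as $\mu+\tilde\mu$, where $\mu$ collects the assignments with at least $N/4$ truncated risks.

For such an assignment, Proposition 2 applies to the sum of the truncated risks. Add the others one at a time. By Lemma 4(b), all these partial sums are near normal when $N$ is large, and their scales exceed $2r_N$. Lemmas 3(d) and 5, started from $B=8A$, give $\mu\in\mathcal T(K_1\sigma,16A)$.

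The mass $\rho$ of $\tilde\mu$ satisfies
$$\rho\le e^{-N/8}\ \text{ in case (H)},\qquad\rho\le2^NN^{-3LN/4}\ \text{ in case (L)}.$$
Fourier inversion and Lemma 4(a) give $|\tilde\mu_0^{(m)}|\le C\rho$ on $\mathbb R$.

**Step 2: the far tail.** We find $x_1<x_2$ such that, with $p=P(S>x_2)$,
$$S\in\mathcal T(x_1,128A),\qquad\rho=o\big(p^{1+m/2}N^{-m/2}\big).\tag{4}$$

In case (H), Lemma 3(d) with $\theta=1$ and Lemma 2 give $S\in\mathcal T(\sum w_ic_i,16A)$. Take $x_1=N^2$ and $x_2=2N^2$. Let the risk in (H) exceed $3N^2$, and apply Chebyshev's inequality to the sum of the others. This gives $p\ge e^{-\sqrt N}/2$, and (4) follows.

In case (L), split risks $2,\dots,N$ at the higher level $N^{-(m+2)}$, with cut points $c_i'$. Their jump probabilities total $O(1/N)$. Choose $a'$ with $P(X_1>a')=\frac12P(X_1>a)$, where $a$ is the threshold of $X_1$. Conditionally on the shifts $z_i\le c_i'$, Lemma 2 combines the jumps into one. Apply Proposition 1 to $w_1X_1$ with $B=64A$. This gives the first part of (4) with
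$$x_1=w_1a'+\sum_{i\ge2}w_ic_i' .$$

By Lemma 1(a), the density of $X_1$ is at most $C$ beyond $a$. Hence $P(X_1>a'+d)\ge1/(4A)$ for a constant $d\in(0,d_0]$. By Lemma 3(a),
$$P\big(X_i>c_i'-d/(4N)\big)\ge N^{-(2m+3)}\qquad(i\ge2).$$
When all these events occur, $S>x_2:=x_1+d/2$. Thus $p\ge N^{-(2m+3)N}$, so $p^{1+m/2}\ge N^{-LN/2}$. Again (4) follows.

**Step 3: joining the two ranges.** If $x_1\le K_1\sigma$, we are done. Otherwise note that $\mu_0(x_2)\ge p-\rho\ge p/2$, and that $\mu_0(x_2+t)\le4N/t^2$ by Chebyshev's inequality. Lemma 1(b) and (1) give
$$\mu_m(y)\ge p^{1+m/2}N^{-m/2}/C\qquad(K_1\sigma<y\le x_2).$$
By (4), the contribution of $\tilde\mu$ on this interval is at most $\mu_m/2$ in absolute value. So the top derivative for $S$ is non-negative there and satisfies the inequality in (1) with constant $48A$. Gluing with $(x_1,\infty)$ gives the constant $48A\cdot128A=B_1$. ∎

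*Proof of Theorem 1.* Fix a large $N$ and put $N'=N^{10}$. Order the weights so that $w_1\ge w_2\ge\cdots$. Let $j$ be the first index with $j+N'-1\le n$ and $w_{j+N'-1}\ge w_j/2$. If there is none, put $j=n+1$. In either case,
$$w_i\le2^{1-(i-1)/N'}w_1\qquad(i<j).\tag{5}$$

Suppose $j\le n$, and consider the block of $N'$ risks starting at $j$. After rescaling, its weights lie in $[1,2]$. There are two possibilities.

- Some risk in the block has $P(X_i>3N^2)\ge e^{-\sqrt N}$. Then case (H) of Proposition 3 applies to $N$ risks of the block that include it.
- No risk does. Then Lemma 3(c) gives $h_i\le Ce^{-\sqrt N}<\varepsilon_{N'}$ on $[6N^2,\infty)$ throughout the block. Hence $c_i(\varepsilon_{N'})\le6N^2\le r_{N'}$, and case (L) applies to the whole block with $N'$ in place of $N$.

Either way, we have a sum of at least $N$ risks to which Proposition 3 applies.

Add the remaining risks of index at least $j$ in decreasing order of weight. Suppose the current sum has $k\ge N$ terms and the next weight is $w$. Every current weight is at least $w/2$, so the current scale is at least $w\sqrt k/2$. Split the new risk at level $\varepsilon(\sqrt k/2)$. By (3), its weighted shift is at most the current scale, and its jump probability is at most $CG(\sqrt k/4)$.

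Since $\int yG(y)\,dy<\infty$, these probabilities total at most $\delta$ when $N$ is large. Every partial sum has $\omega\le2/\sqrt N$ and is therefore near normal. Lemma 5 shows that
$$U=\sum_{i\ge j}w_iX_i\in\mathcal T(K_1\sigma_U,2B_1),$$
where $\sigma_U\le\sigma$ is its standard deviation.

Finally, split each risk with $i<j$ at level $\varepsilon(ir_*)$. Here $r_*$ is a constant so large that the jump probabilities, which are at most $C(ir_*)^{-2}$, total at most $\delta$. By (5), the weighted shifts total at most $K_2\sigma$ for a constant $K_2$. Condition on these shifts, and combine the jumps by Lemma 2. If $j=n+1$, this already gives $S\in\mathcal T(K_2\sigma,16A)$. Otherwise one application of Proposition 1 to $U$ gives
$$S\in\mathcal T\big((K_1+1+K_2)\sigma,\,4B_1\big).\qquad∎$$

*Proof of Theorems 2 and 3.* Enlarge $K$ so that it exceeds all zeros of $He_1,\dots,He_D$. Let $g$ be the density of $S/\sigma$. By Theorem 1, $(-1)^kg^{(k)}\ge0$ on $(K,\infty)$ for $k\le D$.

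By Lemma 4(b), $(-1)^kg^{(k)}\to He_k\,\phi$ in $C^1[-K-1,K+1]$ as $\omega\to0$. The limit has exactly $k$ zeros, all simple. So for small $\omega$, $g^{(k)}$ has exactly $k$ simple zeros in this interval, and they converge to those of $He_k$. Taking $k=D$ proves Theorem 2. For Theorem 3, apply Theorem 1 also to $-S$, which excludes sign changes on $(-\infty,-K)$. ∎

## 5. Consequences for Tail Bounds

Given a threshold $a$ and a bounded measurable payoff $\psi$, the program of Lam and Mottet (2017) maximizes $\int_a^\infty\psi g$ over convex $g\ge0$ on $[a,\infty)$, subject to
$$\int_a^\infty g=\beta,\qquad g(a)=g(a+)=\eta,\qquad g_+'(a)\ge-\nu .$$
Here $\beta$, $\eta$ and $-\nu$ are the true tail mass, density and left derivative at $a$. The optimal value bounds the true expectation whenever the true density is feasible.

**Corollary 2.** *Suppose Assumption 1 holds with $D=2$, and let $\beta^*=\int_1^\infty\phi\approx0.1587$.*

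*(a) For every portfolio, the density of $S$ is feasible at each threshold $a>K\sigma$ with $P(S>a)>0$.*

*(b) Fix $\beta_0<\beta^*$. For small $\omega$, it is feasible at each threshold with $0<P(S>a)\le\beta_0$.*

*(c) Fix $\beta_0\in(\beta^*,1)$. For small $\omega$, it is infeasible at the threshold with $P(S>a)=\beta_0$.*

*Proof.* Part (a) is Theorem 1. Parts (b) and (c) follow from Theorem 2 and the central limit theorem. ∎

For a sufficiently diversified portfolio, then, the convexity premise holds from the 85th percentile on and fails at the 80th. The shape also yields a local limit theorem with a cubic weight, although only two moments are assumed.

**Corollary 3.** *Under Assumption 1, let $g$ be the density of $S/\sigma$. For $0\le k\le D$,*
$$\sup_{x\ge0}\,(1+x)^{3+k}\,|g^{(k)}(x)-\phi^{(k)}(x)|\to0\qquad\text{as }\omega\to0 .$$

*Proof.* For $x>2K$, Theorem 1 gives
$$P(S/\sigma>x/2)\ge\int_{x/2}^x\frac{(y-x/2)^k}{k!}\,|g^{(k)}(y)|\,dy\ge\frac{x^{k+1}|g^{(k)}(x)|}{C}.$$
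Along any sequence with $\omega\to0$, the variables $(S/\sigma)^2$ are uniformly integrable, since they converge in law and their means equal that of the limit. So $x^2P(S/\sigma>x/2)$ is uniformly small for large $x$. Lemma 4(b) handles bounded $x$. ∎

## 6. Examples

### 6.1. Example 1 Revisited

The loss density has bounded variation and finite variance. Each of its derivatives eventually has the alternating sign at infinity. Near zero only the lognormal component is present, and each derivative is positive near $0+$ and vanishes at zero. Thus the standardized loss and its negative satisfy Assumption 1 for every $D$.

One multiple of the standard deviation therefore gives a valid convexity threshold for every portfolio, including across the transition to the power law. For a well-diversified portfolio the best multiple is close to one, and the total loss has one mode and two inflection points.

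### 6.2. Example 2 Revisited

Fix $n\ge2$, take $k$ large, and write $\ell=\ell_{k+1}$ and $p=p_{k+1}$. On $(0,\ell)$ we have $f=s+Q$. Here $s$ is the sum of the first $k$ terms, which is supported on $[0,\ell_k]$ and has mass close to one. The rest is $Q(x)=u-vx$, with $u\asymp p/\ell$, $v\asymp p/\ell^2$ and $v\ell\le u$.

Expand $(s+Q)^{*n}$ on $(n\ell_k,\ell)$. The term without $Q$ vanishes, and the terms with one factor $Q$ are linear. On $(0,\ell)$,
$$(Q*Q)''(x)=-2uv+v^2x\le-uv .$$
So the terms with two factors contribute a negative second derivative of order $p^2/\ell^3$. The remaining terms contribute $O(p^3/\ell^3)$. Hence $f^{*n}$ is strictly concave on $(n\ell_k,\ell_{k+1})$ for all large $k$.

Now replace the triangles by uniform densities on $[0,\ell_k]$. Then $Q$ is constant, and $f^{*n}$ is strictly increasing on the same intervals. This density is non-increasing on $(0,\infty)$ and non-decreasing on $(-\infty,\ell_1)$, yet no convolution power with $n\ge2$ is unimodal.

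## 7. Conclusion

Under Assumption 1, the convex-tail premise passes from independent risks to every positively weighted portfolio. Its threshold is at most a fixed multiple of the standard deviation, and the best multiple tends to one under diversification. When both tails qualify, well-diversified sums have the shape of the normal density, up to the assumed order, on the whole line.

The constants $K$ and $\omega_0$ come from limiting arguments and are not explicit. The results justify the premise of worst-case tail analysis, but do not reduce its conservativeness. Two extensions remain open here: infinite variance, where stable laws should replace the normal law, and dependent summands.

## Appendix

### A.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Splitting the integral for $\mu_k(x)$ at $x+d$ gives
$$\mu_k(x)\le C\big(Md^{m-k}+d^{-k}\mu_0(x)\big).$$
Optimizing over $d$ proves (a).

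For (b), split the integral for $\mu_0(x)$ at $x+2d$. Beyond that point $y-x\le2(y-x-d)$, so
$$\mu_0(x)\le B\mu_m(x)(2d)^m/m!+2^{m-1}v/d^2 .$$
If $\mu_0(x)>0$, take $d^2=2^mv/\mu_0(x)$. ∎

*Proof of Proposition 1.* We may assume that $W$ has mass exactly $q$. Differentiate its density $m-1$ times as a distribution on $\mathbb R$, keeping the terms at zero, and convolve with $\mu$. On $(b,\infty)$ this gives
$$(\mu*W)_m(x)=\int_{u<x}W_m(x-u)\,\mu(du)-\sum_{k=1}^{m-1}\mu_k(x)\,W_{m-k}(0).\tag{6}$$
We use (6) as a pointwise definition. It is linear in $W$, and its value may be negative.

Fix $b'<y\le z$. Put
$$r=y-b,\qquad p=\mu([b,\infty)),\qquad M=\sup_{s\ge r}W_m(s).$$
Then $W_m\ge M/A'$ on $(0,r]$. Split $W=W'+W''$, where $W''_m=M/A'$ on $(0,r)$ and $W''_m=W_m$ on $[r,\infty)$. Both measures are non-negative, and $W'$ is supported on $[0,r]$.

*The part $W'$.* For $x\ge y$ and $0<s<r$, we have $\mu_k(x-s)=\mu_k(x)+\int_0^s\mu_{k+1}(x-t)\,dt$. Inserting this repeatedly into (6) and using Tonelli's theorem yields
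$$(\mu*W')_m(x)=\int\mu_m(x-s)\,W'(ds).$$
Therefore
$$0\le(\mu*W')_m(z)\le B\,(\mu*W')_m(y).\tag{7}$$

*The part $W''$.* Let $I(x)$ be the integral in (6) for $W''$, and put $I_0=\int_{u<b}W_m(y-u)\,\mu(du)$. Since $\mu([b,y))\ge p/2$ and $W''_m\le M$,
$$I(y)\ge\frac{Mp}{2A'}+I_0,\qquad I(z)\le Mp+A'I_0\le2A'I(y).$$
Lemma 1(a), applied to $\mu$ and to $W''$, and Young's inequality give
$$\sum_{k=1}^{m-1}\mu_k(y)W''_{m-k}(0)\le C\sum_{k=1}^{m-1}(Mp)^{1-k/m}\big(qB\mu_m(y)\big)^{k/m}\le\frac{Mp}{4A'}+Cq\mu_m(y).$$
Hence $(\mu*W'')_m(y)+Cq\mu_m(y)\ge I(y)/2\ge0$. Also $(\mu*W'')_m(z)\le I(z)\le B\,I(y)/2$, because $B\ge4A'$.

*Combining the parts.* Let $H=(1-q)\mu_m+(\mu*W)_m$, which is the top derivative for $\mu*J$. The last two bounds and (7) give
$$H(y)\ge(1-q-Cq)\mu_m(y),\qquad H(z)\le B\big(H(y)+Cq\mu_m(y)\big).$$
For small $q$, the first inequality gives $H(y)\ge\mu_m(y)/2\ge0$. The second then gives $H(z)\le(1+2Cq)B\,H(y)$. ∎

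### A.2. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $c=a$ if its defining set is empty. We will see that this does not occur for small $\varepsilon$.

For (c), note that $h(t)\ge A^{-1}\sup_{y\ge r}h(y)$ for $t\in(r/2,r)$, and insert this in the formula for $P(X>r/2)$. In particular $c<\infty$.

We have $h<\varepsilon$ on $(c,\infty)$ and $h\ge\varepsilon/A$ on $(a,c)$. Hence $V\in\mathcal T(a,2A)$, and $V_m\le\min(\varepsilon,h)$ almost everywhere. Split the integral for $q$ at $r$. Beyond $r$ we have $y-a\le2(y-r/2)$, so
$$q\le\varepsilon r^m+2^{m-1}G(r/2).$$
Taking $r=\varepsilon^{-1/(m+2)}$ completes (b). Choose $\varepsilon_0$ so small that $q\le1/(2A)$.

The function $h-V_m$ lies between $\varepsilon/(2A)$ and $A$ on $(a,c)$, and vanishes beyond $c$. The mass of $F-V$ on $(a,c]$ is therefore at least $1/(2A)$ and at most $A(c-a)^m/m!$. Thus $c-a\ge d_0$ for a constant $d_0>0$. Integration gives (a), the upper bound being trivial for $t>d_0$.

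For (d), write the restriction of $(1-q/\theta)F^\circ$ to $(a,c]$ as $\alpha\pi$, where $\pi$ is a probability law and $\alpha\ge1/(4A)$. Then
$$F^\theta-\int\big(\alpha\delta_z+\theta^{-1}V|_{(z,\infty)}\big)\,\pi(dz)$$
is a non-negative measure on $(-\infty,c]$, and so is a mixture of point masses there. Each integrand, once normalized, is a translate by $z$ of a $(4Aq/\theta,2A)$-jump. ∎

*Proof of Lemma 4.* Let $f^\circ$ be the density of $F-V$. The tilted density is $g(x)=e^{ux}f^\circ(x)/M$, where $M\ge e^{ua}/(2A)$. For $0<\tau\le1/(1+u)$,
$$g(x+\tau)-g(x)=(e^{u\tau}-1)g(x)+M^{-1}e^{u(x+\tau)}\big(f^\circ(x+\tau)-f^\circ(x)\big).$$
The last term is non-positive for $x>a$. For $x\le a$ it is at most $C|f(x+\tau)-f(x)|$. Consequently
$$\|g(\cdot+\tau)-g\|_1=2\int\big(g(x+\tau)-g(x)\big)_+dx\le C(u\tau+\tau^{1/A}).$$
Taking $\tau=\pi/|t|$ gives $|\varphi(t)|\le C((1+u)/|t|)^{1/A}$.

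In particular $|\varphi(t)|\le1/2$ for $|t|\ge T:=C(1+u)$. The inequality $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$ then gives $1-|\varphi(t)|^2\ge3t^2/(16T^2)$ for $|t|\le T$. Together these bounds prove the claim for a small $\kappa$.

The density of $V$ is non-increasing on $(a,\infty)$. By Lemma 1(a) it is at most $Cq^{1-1/m}\varepsilon^{1/m}\le C\theta$. So the Fourier transform of $V/\theta$ is at most $C/|t|$ in modulus, and the same argument applies to $F^\theta$.

For (b), the unmodified sums satisfy Lindeberg's condition by Assumption 1(a). The modifications change their laws by $o(1)$ in total variation, so the characteristic functions converge to $e^{-t^2/2}$. If $\omega^2\le1/k$, part (a) and the concavity of the logarithm bound them by $(1+t^2/k)^{-\kappa k}$. Since $k$ can be taken arbitrarily large, Fourier inversion and dominated convergence finish the proof. ∎

### A.3. Proof of Proposition 2

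Let $Z_i$ be the truncated risks, and let $f_S$ be the density of $\sum w_iZ_i$. By Lemma 4(a), it is $C^m$ on $\mathbb R$ for large $N$. Tilt this law by $e^{\lambda x}$, and let $x(\lambda)$ and $s^2$ be the tilted mean and variance. The function $x(\lambda)$ increases continuously to the right endpoint of the support.

Under the tilt, let $\xi_i$ be $w_iZ_i$ minus its mean. Let $\varphi_i$ be its characteristic function, and put $\Phi=\prod_i\varphi_i$. For $j\le m$, Fourier inversion shows that $(-1)^jf_S^{(j)}(x(\lambda))$ is a positive multiple of
$$E_j=s\int(1+\mathrm it/\lambda)^j\,\Phi(t)\,dt .$$
We claim that $E_j\to\sqrt{2\pi}$ along every sequence with $N\to\infty$ and $\lambda\sqrt N\to\infty$.

Put $b=\sqrt N/(1+\lambda)$, so that $\lambda b\to\infty$. Lemma 4(a) gives
$$|\Phi(t)|\le(1+b^2t^2/N)^{-\kappa N/4}.\tag{8}$$
Letting $t\to0$ shows that $s\ge b/C$. The ratio $s/b$ need not be bounded, so (8) alone does not suffice.

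**Step 1: a Lindeberg condition at scale $b$.** We show that, for every $\zeta>0$,
$$\max_iE\big[\xi_i^2;\,|\xi_i|>\zeta b\big]=o(b^2/N).\tag{9}$$
It is enough to prove (9) with each summand centered at some constant, because (9) then forces that constant to lie within $o(b)$ of the mean. By passing to subsequences we may treat two cases separately.

If $\lambda\le1$, center at zero. Here $b\asymp\sqrt N$ and $w_iZ_i\le2r_N=o(b)$. On the negative axis the tilted density of $Z_i$ is at most $2Af_i$. Assumption 1(a) gives (9).

If $\lambda>1$, center at $w_ic_i$. Put $u=\lambda w_i$ and $Y=u(c_i-Z_i)\ge0$. Before tilting, Lemma 3(a) gives $Ee^{-Y}\ge\varepsilon u^{-m}/C$ and $P(Y<k+1)\le C(k+1)^mu^{-m}$. After tilting, therefore,
$$P(k\le Y<k+1)\le C\varepsilon^{-1}(k+1)^me^{-k}.$$
Since $\varepsilon^{-1}$ is at most a fixed power of $N$, we get $E[Y^2;Y>\zeta\sqrt N]\to0$ uniformly. As $b\asymp\sqrt N/\lambda$, this is (9).

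Lindeberg's theorem now gives $\Phi(v/s)\to e^{-v^2/2}$ for each $v$.

**Step 2: the remaining frequencies.** Define
$$\Psi(t)=\exp\Big(-\tfrac14\sum_i\big(1-|\varphi_i(t)|^2\big)\Big),$$
so that $|\Phi|^{1/2}\le\Psi$. Write $1-|\varphi_i(t)|^2=E[1-\cos t(\xi_i-\xi_i')]$, with $\xi_i'$ an independent copy. Fix an integer $T\ge2$, and restrict the expectation to $|\xi_i-\xi_i'|\le b/T$. By (9), for large $N$,
$$\Psi(t)\le e^{-s^2t^2/12}\qquad(|t|\le T/b).\tag{10}$$

The function $\Psi$ is the characteristic function of a symmetric compound Poisson law. The triangle $\Lambda(t)=(1-b|t|/2)_+$ has a non-negative Fourier transform. So for every $t_0$, Parseval's formula and (10) give
$$\int\Lambda(t-t_0)\Psi(t)\,dt\le\int\Lambda(t)\Psi(t)\,dt\le C/s .$$
Thus $\Psi$ has integral at most $C/s$ over every interval of length $1/b$. Bound one factor $|\Phi|^{1/2}$ by $\Psi$ and the other by (8). For large $N$,
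$$s\int_{|t|>T/b}(1+|t|/\lambda)^j|\Phi(t)|\,dt\le C\sum_{k\ge T}(2+k)^j(1+k^2/N)^{-\kappa N/8}\le\frac CT .$$

On $|t|\le T/b$, substitute $v=st$ and use (10) for domination. The range of $v$ contains $[-T/C,T/C]$, and $\lambda s\to\infty$. Letting $N\to\infty$ and then $T\to\infty$ proves the claim.

**Step 3: the threshold.** By the claim there is a constant $R$ such that, for all large $N$, we have $E_D>0$ and $E_{D+1}>0$ whenever $\lambda\ge R/\sqrt N$. Beyond the endpoint of the support the density vanishes. Hence $(-1)^Df_S^{(D)}$ is non-negative and non-increasing on $[x(R/\sqrt N),\infty)$.

It remains to locate this point. Before tilting, $EZ_i\le0$ and $EZ_i^2\le2$, because the removed measure $V$ lies on $(0,\infty)$ and has mass at most $1/2$. For $u\le2R/\sqrt N$ we have $uc_i\to0$, and
$$E[Z_ie^{uZ_i}]\le ue^{uc_i}EZ_i^2\le Cu,\qquad Ee^{uZ_i}\ge\frac1{2A}.$$
Summing over $i$ gives $x(R/\sqrt N)\le CR\sqrt N$. Since $\sigma\ge\sqrt N/2$, this is at most $K_0\sigma$ for a constant $K_0$. ∎
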